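# Balanced Q-learning: Square-root regret without the Markov property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose BalQ, Balanced Q-learning, an algorithm for reinforcement learning in one continuing interaction with an arbitrary, history-dependent environment that is seen only through a finite agent state. BalQ keeps weights over candidate value functions. It acts on a table chosen so that a negative temporal difference, wherever it appears, counts against a fixed share of the weight. We prove a regret bound of $\Delta T+\tilde O(S\sqrt{ADT})$. Here $S$ is the number of agent states, $A$ the number of actions, $T$ the number of steps, $\Delta$ the distortion of the optimal Q-values caused by the agent state, and $D$ a bound on the reward averaging time or on the bias span. The best previous bound was $O(\Delta T)$ plus a term of order $T^{4/5}$. The rate $\sqrt T$ and the constant one in front of $\Delta T$ are both optimal. For environments of bounded bias span we also prove a lower bound that matches the whole term $S\sqrt{ADT}$ up to logarithms, when $D$, $A$ and $T$ are large enough. BalQ takes time exponential in $S$. A variant that takes $O(A)$ time per step achieves the rate $T^{2/3}$.

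## 1 Introduction

| Algorithm | Environment | Regret |
|---|---|---|
| UCRL2 (Jaksch et al., 2010) | MDP of diameter $D$ | $\tilde O(DS\sqrt{AT})$ |
| EBF (Zhang & Ji, 2019), large $T$ | MDP | $\tilde O(\sqrt{SADT})$ |
| Optimistic Q-learning (Dong et al., 2022) | arbitrary | $O(\Delta T)+\tilde O\big((\sqrt{SA}+D)T^{4/5}+SAT^{1/5}+D^5\big)$ |
| **StepQ (this paper)**, $D$ unknown | arbitrary | $\Delta T+\tilde O\big(D(SA)^{1/3}T^{2/3}\big)$ |
| **BalQ (this paper)**, $D$ unknown | arbitrary | $\Delta T+\tilde O(DS\sqrt{AT})$ |
| **BalQ (this paper)**, $D$ known | arbitrary | $\Delta T+\tilde O(S\sqrt{ADT})$ |
| **Lower bound (Theorem 2)** | arbitrary, bias span $D$ | $\Delta T+\tilde\Omega(S\sqrt{ADT})$ |

*Table 1: Average-reward regret bounds, with $D\ge1$.*

A reinforcement learning agent can rarely track the true state of its environment. It compresses its history into an *agent state*, for instance a few recent observations or a cell of a discretization, and it acts on that summary. The agent states need not form a Markov decision process (MDP). Two visits to the same state-action pair may be followed by transitions with unrelated laws.

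We study this problem in the framework of Dong et al. (2022). The environment is arbitrary and is never reset. The quality of the agent state is measured by its *distortion*, the largest difference between the optimal Q-values of two histories that share an agent state. Zero distortion corresponds to the $Q^\star$-irrelevant abstractions of Li et al. (2006). A loss equal to the distortion at every step is unavoidable in general, and the question is how fast the remaining regret must grow.

A first line of work assumes an MDP. The optimal rate is then $\sqrt T$ (Jaksch et al., 2010; Zhang & Ji, 2019; Boone & Zhang, 2024). For model-free algorithms, Wei et al. (2020) obtained $T^{2/3}$ through a discounted approximation, and Zhang & Xie (2023) reached $\sqrt T$ by variance reduction. The $\sqrt T$ analyses use old transitions from a pair to predict its future transitions. Work on approximate state representations (Ortner et al., 2014) relies on an approximate form of the same property.

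A second line of work drops the Markov assumption. Majeed & Hutter (2018) proved asymptotic convergence of Q-learning, and Dong et al. (2019) gave regret bounds for episodic problems with aggregated states. For continuing problems, Dong et al. (2022) proved that the regret beyond a multiple of the distortion grows at most as $T^{4/5}$. To our knowledge, it has remained open whether the rate $\sqrt T$ is attainable here.

Square-root regret is known for related *episodic* problems with adversarial transitions (Appel & Kosoy, 2025; Liu et al., 2026; both improve on Tian et al., 2021). Those bounds grow polynomially with the episode length $H$. Since cutting a continuing problem into episodes costs order $T/H$, they do not answer the question.

In this paper we show that $\sqrt T$ is attainable. We first build a routine that earns any feasible *target* average reward, with a total shortfall that does not grow with time. We then search for the best target at a logarithmic cost.

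The routine draws on two existing ideas. Candidate value functions bet on observed transitions, as in the market of Appel & Kosoy (2025). The table that we play is a balanced point of the candidates, in the spirit of the query algorithm of Chen et al. (2024) for $\ell_\infty$-contractions. To make these ideas work without episodes, we convert the discounted Bellman equation into an exponential inequality that needs no variance estimate. We also design a weight update that pays for every change of table.

Our contributions are the following.

- We propose BalQ, whose regret is $\Delta T+\tilde O(S\sqrt{ADT})$. This settles the dependence on $T$ and the constant in front of the distortion.
- We propose StepQ, which has the memory and per-step cost of Q-learning and improves the exponent from $4/5$ to $2/3$.
- We prove a lower bound showing that the regret in excess of $\Delta T$ can be linear in $S$, up to a logarithm. In MDPs it scales with $\sqrt S$.

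## 2 Setting

The agent has a set $\mathcal A$ of $A$ actions and receives observations from a countable set. A *history* $h$ is a finite sequence of actions and observations that has positive probability under its own actions. When action $a$ is taken at $h$, the next observation is drawn from a law that depends arbitrarily on $(h,a)$. This gives a new history $h'$ and a reward $r\in[0,1]$ determined by $h'$.

A fixed map $\phi$ sends histories to a set $\mathcal S$ of $S$ agent states. We write $s=\phi(h)$ and $s'=\phi(h')$, and $\mathbb E_{h,a}$ denotes the expectation over one step.

**Value functions & distortion.** The distortion of a function $Q$ of histories and actions is
$$\operatorname{dist}(Q)=\sup\big\{|Q(h,a)-Q(\tilde h,a)|:\ \phi(h)=\phi(\tilde h),\ a\in\mathcal A\big\}.$$
For a horizon $\tau\ge1$, let $Q^\tau$ be the optimal Q-value function with discount factor $\gamma=1-1/\tau$. It satisfies
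$$Q^\tau(h,a)=\mathbb E_{h,a}[r+\gamma V^\tau(h')],\qquad V^\tau(h)=\max_aQ^\tau(h,a).$$
We set $\Delta_\tau=\operatorname{dist}(Q^\tau)$.

**Learning problem.** At step $t$ the agent sees $s_t$, plays $a_t$ and receives $r_t$. It knows nothing about the environment. Our algorithms use only these three quantities, whereas the lower bounds allow the agent to use the whole history.

**Regret.** The regret against an average reward $\lambda$ is $R^T(\lambda)=\sum_{t=1}^T(\lambda-r_t)$. We consider two benchmarks.

1. *A reference policy* (Dong et al., 2022). A history-dependent policy $\pi$ has average reward $\lambda_\pi$ and *reward averaging time* $\tau_\pi$ if, from every history and for every $n$, its expected $n$-step reward is within $\tau_\pi$ of $n\lambda_\pi$. The relevant distortion is $\bar\Delta_\pi=\sup_{\tau\ge\max(1,\tau_\pi)}\Delta_\tau$. Nothing is assumed about other policies, so the span of $V^\tau$ may be of order $\tau$.

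2. *The optimal average reward.* The environment has *bias span at most $D$* if there are $\lambda_\star$ and $Q^\infty$ such that
$$\lambda_\star+Q^\infty(h,a)=\mathbb E_{h,a}[r+V^\infty(h')],\qquad V^\infty(h)=\max_aQ^\infty(h,a),\tag{1}$$
and $V^\infty$ takes values in an interval of length $D$. The relevant distortion is $\Delta_\infty=\operatorname{dist}(Q^\infty)$.

**Notation.** We write $\mathcal X=\mathcal S\times\mathcal A$, $M=SA$ and $x_t=(s_t,a_t)$. A *table* is a function $q:\mathcal X\to\mathbb R$, and $q(s)=\max_aq(s,a)$. For a confidence level $\delta\in(0,1)$ we set $\zeta=\log(3SAT/\delta)$. The letters $c$ and $C$ denote positive absolute constants.

## 3 BalQ algorithm

We describe the idea first and then give the precise procedure.

### 3.1 Intuition

Suppose that the agent wants to earn an average reward $g$, and that it plays greedily with respect to a fixed table $q$. For a scale $\eta$ of order $1/\tau$, consider the temporal differences
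$$d_t(q)=\eta(r_t-g)+q(s_{t+1})-q(x_t).\tag{2}$$
Their sum telescopes to $\eta\sum_t(r_t-g)$, up to a bounded term. So if the agent falls far short of $g$, some pair $x$ must accumulate negative temporal differences.

An optimistic algorithm responds by lowering $q(x)$ slightly. Later visits to $x$ may follow a different law, so the next decrease may require new evidence. An entry can be lowered about $\tau$ times, and each time the evidence costs about $\tau$ in regret. The total is $M\tau^2$. Adding the error $T/\tau$ due to discounting gives the rate $T^{2/3}$.

The same evidence supports a stronger conclusion. If a table $f$ is such that $f-q$ is largest at $x$, then $d_t(f)\le d_t(q)$ on every transition from $x$, whatever its law. Evidence against $q$ at $x$ is therefore evidence against all such $f$.

We keep weights over a finite class $\mathcal F$ of tables. We choose $q$ so that each pair is the maximizer of $f-q$ for exactly a fraction $1/M$ of the weight. Wherever the evidence appears, it then removes a fraction of order $1/M$ of the weight. About $M\log|\mathcal F|$ pieces of evidence suffice, at a total cost of $M\tau\log|\mathcal F|$. This cost is linear in $\tau$, which gives the rate $\sqrt T$.

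### 3.2 Algorithm

Fix $\tau\ge1$. Define
$$\eta=\frac1{12\tau},\qquad \ell(u)=-\log(1-\eta u),\qquad \psi(G)=\frac4{3+e^{-G}},$$
and the geometric grid
$$\mathcal U=\Big\{\big(1+\tfrac1{2\tau}\big)^k-1:\ k=0,1,\dots\Big\}\cap[0,\tau],\qquad J=|\mathcal U|\le1+3\tau\log(1+\tau).$$
The *levels* are the $J+1$ numbers $\ell(u)$ with $u\in\mathcal U\cup\{-1\}$. They lie in an interval of length at most $\log(13/11)<1/5$.

The class $\mathcal F$ contains the tables that, in each state, give one action a value in $\ell(\mathcal U)$ and all other actions the value $\ell(-1)$. Thus $|\mathcal F|=(AJ)^S$.

Given positive weights $w$ on $\mathcal F$ with sum $W$, a table $q$ and a probability kernel $\kappa(x\mid f)$ are *balanced* if, for all $x$ and $f$,
$$\sum_{f'}\frac{w(f')}W\,\kappa(x\mid f')=\frac1M,\qquad \kappa(x\mid f)>0\ \Longrightarrow\ x\in\arg\max(f-q).\tag{3}$$
A balanced pair always exists and is found by linear programming (Lemma 6).

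> **Algorithm 1: BalQ with target $g\in(0,1]$**
>
> Set $w(f)=1$ for all $f\in\mathcal F$. Repeat the following *epoch*.
>
> 1. Compute a balanced pair $(q,\kappa)$ for $w$. Set $G(x)=0$ for all $x$.
> 2. Play $a_t\in\arg\max_aq(s_t,a)$ and add $d_t(q)$ to $G(x_t)$. Repeat until $G(x_t)\le-1$.
> 3. For every $f$, multiply $w(f)$ by $\sum_x\kappa(x\mid f)\,\psi(G(x))$.

The second routine is the optimistic one from Section 3.1. It lowers entries in discrete steps, like Delayed Q-learning (Strehl et al., 2006).

> **Algorithm 2: StepQ with target $g\in(0,1]$**
>
> Let $\iota=\log(MT/\delta)$. Set every $q(x)$ to the top level and every $G(x)$ to $0$. At each step:
>
> 1. Play $a_t\in\arg\max_aq(s_t,a)$ and add $d_t(q)$ to $G(x_t)$.
> 2. If $G(x_t)\le-\iota$, reset $G(x_t)$ to $0$ and lower $q(x_t)$ by one level, unless it is at the bottom level.

Each routine has a *budget* $B$:
$$B=48\tau M\log\big(eT|\mathcal F|/\delta\big)\ \text{ for BalQ},\qquad B=12\tau M(J+2)(\iota+1)\ \text{ for StepQ}.\tag{4}$$
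The *shortfall* of a run with target $g$ is the sum of $g-r_t$ since the run began. The complete agent restarts its routine with different targets.

> **Algorithm 3: Target search**
>
> Set $U=1$ and $\sigma=1$. Repeat until $T$ steps have been played.
>
> 1. Start the routine afresh with target $g=U-\sigma$. If $g\le0$, play arbitrarily instead.
> 2. If the shortfall exceeds $B$ within $\lceil4B/\sigma\rceil$ steps, stop at once. The run *fails*: set $U\leftarrow g$ and $\sigma\leftarrow2\sigma$.
> 3. Otherwise stop after $\lceil4B/\sigma\rceil$ steps. The run *succeeds*: set $\sigma\leftarrow\sigma/2$.

### 3.3 Regret bound

One quantity covers both benchmarks. The *certified gain* $g_\tau$ is the largest $g$ for which there are $u:\mathcal S\to[0,\tau]$ and $\mu:\mathcal S\to\mathcal A$ such that
$$\mathbb E_{h,\mu(s)}\big[r+\gamma u(s')\big]\ge u(s)+g\qquad\text{for every history }h,\text{ with }s=\phi(h).\tag{5}$$

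**Lemma 1.** *The certified gain exists and lies in $[0,1]$. For every reference policy $\pi$, we have $g_\tau\ge\lambda_\pi-\Delta_\tau-\tau_\pi/\tau$. If the bias span is at most $D$, then $g_\tau\ge\lambda_\star-\Delta_\infty-D/\tau$.*

Our main result is proved in Appendix D and outlined in Section 3.4.

**Theorem 1.** *Let $1\le\tau\le T$. In any environment, with probability at least $1-\delta$, Algorithm 3 satisfies*
$$R^n(g_\tau)\le\frac n\tau+40B\log(eT)\qquad\text{for all }n\le T.$$
*The last term is at most $C\tau S^2A\zeta^2$ with BalQ, and at most $C\tau^2SA\zeta^3$ with StepQ.*

**Corollary 1.**

*(a) Given $D\ge1$ and $T$, there is a choice of $\tau$ for which Algorithm 3 with BalQ satisfies, with probability at least $1-\delta$,*
$$R^T(\lambda_\pi)\le\bar\Delta_\pi T+C\zeta S\sqrt{ADT}\qquad\text{for every }\pi\text{ with }\tau_\pi\le D.$$

*(b) There are agents that know only $S$, $A$ and $\delta$ and satisfy, with probability at least $1-\delta$, for every $T$ and every reference policy $\pi$,*
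$$R^T(\lambda_\pi)\le\bar\Delta_\pi T+\begin{cases}C(\tau_\pi+\zeta^2)\,S\sqrt{AT}&\text{with BalQ},\\ C(\tau_\pi+\zeta^3)\,(SA)^{1/3}T^{2/3}&\text{with StepQ}.\end{cases}$$

*(c) If the bias span is at most $D$, both statements hold with $(\lambda_\star,\Delta_\infty,D)$ in place of $(\lambda_\pi,\bar\Delta_\pi,\tau_\pi)$.*

None of these agents needs to know the distortion. We have not optimized the constants.

**Computational complexity.** StepQ uses $O(SA)$ memory and $O(A)$ time per step, plus $O(SA)$ time per restart. BalQ stores $(AJ)^S$ weights and solves one linear program per epoch. Its running time is polynomial in $A$ and $T$ for fixed $S$, but exponential in $S$.

**Comparison with optimistic Q-learning.** The bound of Dong et al. (2022) is smaller than $T$ only if $SA\le T^{2/5}$. In that range $(SA)^{1/3}T^{2/3}\le T^{4/5}$. Hence, up to logarithms, the bound for StepQ is at least as good whenever theirs is informative.

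### 3.4 Proof sketch of Theorem 1

Call a target $g$ *feasible* if $g\le g_\tau-1/\tau$.

**Step 1: From discounting to an exponential inequality.** For a feasible target, one table $f^\star\in\mathcal F$ satisfies $\mathbb E_{h,a}[e^{-d(f^\star)}]\le1$ at every history and action (Lemma 2). This is a Bellman inequality for the exponential criterion of Howard & Matheson (1972). Removing the discount leaves a slack proportional to the value. That slack pays for both the variance and the rounding to the grid.

**Step 2: Transfer to the table that is played.** At any pair where $f^\star-q$ is largest, the same inequality holds for $q$ (Lemma 3).

**Step 3: Bound the shortfall.** In BalQ the inverse weight of $f^\star$ is a supermartingale, so the total weight cannot become very small. By the balance condition, the total weight decreases exponentially in the shortfall. Each epoch also produces an extra decrease, which absorbs the boundary term of the telescoping sum. The shortfall therefore stays below $B$ (Lemma 4). For StepQ, Step 2 shows that $q\ge f^\star$ at all times, which limits the number of updates (Lemma 5).

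**Step 4: Bound the regret.** A failed run shows that its target is infeasible. We match each failure with an earlier success. Either that success earned enough to pay for both runs, or the failure removes a quarter of the distance from $U$ to the best feasible target. The second case occurs $O(\log T)$ times.

## 4 Lower bound

Two simple observations show that most of Corollary 1(a) cannot be improved.

First, in a fully observed MDP of diameter $D$ all distortions vanish. The bias span and the averaging time of a bias-greedy optimal policy are both at most $D$. Jaksch et al. (2010, Theorem 5) show that, for $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every agent has expected regret at least $0.015\sqrt{SADT}$ in some such MDP.

Second, take a single agent state, and pay the reward $\Delta$ exactly when $a_t$ equals the $t$-th term of a fixed unknown sequence. The policy that follows the sequence has $\lambda_\pi=\Delta$ and $\tau_\pi=0$, and every distortion equals $\Delta$. Averaged over a uniformly random sequence, every agent has regret $(1-1/A)\Delta T$. So no absolute constant below one can multiply the distortion.

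This leaves the dependence on $S$. The next result is proved in Appendix E.

**Theorem 2.** *Let $S\ge10^4$, $D\ge S$, $A\ge16D$ and $T\ge S^2AD^3$. For every agent there is an environment with at most $S$ agent states, $A$ actions and bias span at most $D$, in which*
$$\mathbb E\,R^T(\lambda_\star)\ge\Delta_\infty T+\frac{c\,S\sqrt{ADT}}{\log S}.$$

Combine this with Corollary 1(c) for $\delta=1/T$. In this range of parameters, the minimax value of $\mathbb E R^T(\lambda_\star)-\Delta_\infty T$ is $\tilde\Theta(S\sqrt{ADT})$.

The construction makes the agent solve about $S$ bandit problems in succession, each over about $SA$ arms drawn from the same state-action pairs. One table of Q-values remains approximately valid throughout.

## 5 Conclusion

We studied regret minimization with agent states in arbitrary continuing environments. The regret beyond the distortion grows as $\sqrt T$, as it does in MDPs. Three questions remain open.

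**Computational complexity.** Our $\sqrt T$ agent is exponential in $S$, and our efficient agent has the rate $T^{2/3}$. We do not know whether $\Delta T+\operatorname{poly}(S,A,D,\log T)\sqrt T$ is attainable in polynomial time.

**Dependence on $S$.** Theorem 2 concerns the distortion $\Delta_\infty$ with the constant exactly one, and $\Delta_\infty T$ is the larger term in its environments. It does not exclude a bound such as $2\Delta_\infty T+\tilde O(\sqrt{SADT})$. For $\bar\Delta_\pi$, and for zero distortion, a factor $\sqrt S$ separates the upper and lower bounds.

**Unknown averaging time.** Without knowledge of $D$, our bound is linear in $D$ rather than in $\sqrt D$. We do not know whether this loss is necessary for large $T$.

## References

- Appel, A. and Kosoy, V. Regret bounds for robust online decision making. *COLT*, 2025.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
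- Aurenhammer, F., Hoffmann, F., and Aronov, B. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.
- Boone, V. and Zhang, Z. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- Chen, X., Li, Y., and Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.
- Dong, S., Van Roy, B., and Zhou, Z. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
- Dong, S., Van Roy, B., and Zhou, Z. Simple agent, complex environment: Efficient reinforcement learning with agent states. *JMLR*, 2022.
- Howard, R. and Matheson, J. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Li, L., Walsh, T., and Littman, M. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.
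- Liu, J., Luo, H., Ratliff, L., and Zhang, Z. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Majeed, S. and Hutter, M. On Q-learning convergence for non-Markov decision processes. *IJCAI*, 2018.
- Ortner, R., Maillard, O.-A., and Ryabko, D. Selecting near-optimal approximate state representations in reinforcement learning. *ALT*, 2014.
- Strehl, A., Li, L., Wiewiora, E., Langford, J., and Littman, M. PAC model-free reinforcement learning. *ICML*, 2006.
- Tian, Y., Wang, Y., Yu, T., and Sra, S. Online learning in unknown Markov games. *ICML*, 2021.
- Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.
- Zhang, Z. and Ji, X. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.
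- Zhang, Z. and Xie, Q. Sharper model-free reinforcement learning for average-reward Markov decision processes. *COLT*, 2023.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $\tau,\ \gamma,\ \eta$ | horizon, discount $1-1/\tau$, scale $1/(12\tau)$ |
| $\mathcal X,\ M$ | set of state-action pairs, its size $SA$ |
| $g_\tau$ | certified gain, see (5) |
| $d_t(q)$ | temporal difference, see (2); written $d(q)$ for a generic step |
| $\mathcal U,\ J,\ \mathcal F$ | grid, its size, class of candidate tables |
| $G(x)$ | sum of temporal differences at $x$ since the last reset |
| $B$ | budget, see (4) |
| $U,\ \sigma$ | upper estimate and margin of the target search |

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

## B Preliminaries

**Proof of Lemma 1.** The choice $u=0$, $g=0$ satisfies (5). Applying (5) at a reachable state where $u$ is largest gives $g\le1$. The maximum exists by compactness.

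Let $\pi$ be a reference policy. Summation by parts gives, from any history,
$$\sum_{t\ge1}\gamma^{t-1}(\mathbb E_\pi r_t-\lambda_\pi)=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_{t\le n}(\mathbb E_\pi r_t-\lambda_\pi)\ge-\tau_\pi.$$
Hence $m\le V^\tau\le\tau$, where $m=\max(0,\lambda_\pi\tau-\tau_\pi)$.

Let $\bar Q(s,a)=\sup_{h:\phi(h)=s}Q^\tau(h,a)$, let $\mu(s)$ maximize $\bar Q(s,\cdot)$, and set $u(s)=\bar Q(s,\mu(s))-m$. At unreachable states set $u=0$. Then $u$ takes values in $[0,\tau]$, and $u(s')\ge V^\tau(h')-m$. Therefore
$$\mathbb E_{h,\mu(s)}[r+\gamma u(s')]\ge Q^\tau(h,\mu(s))-\gamma m\ge u(s)+\frac m\tau-\Delta_\tau,$$
which proves the first inequality.

For the second, note that $\lambda_\star\le1$ because $V^\infty$ is bounded. The claim is thus trivial if $D>\tau$. Otherwise, shift $Q^\infty$ so that $V^\infty$ takes values in $[0,D]$, and define $u$ and $\mu$ as above from $Q^\infty$, with $m=0$. Then $u$ takes values in $[0,D]$, and (1) gives
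$$\mathbb E_{h,\mu(s)}[r+\gamma u(s')]\ge\lambda_\star+Q^\infty(h,\mu(s))-\frac D\tau\ge u(s)+\lambda_\star-\Delta_\infty-\frac D\tau.\qquad\square$$

**Lemma 2.** *If $0<g\le g_\tau-1/\tau$, there is $f^\star\in\mathcal F$ such that $\mathbb E_{h,a}[e^{-d(f^\star)}]\le1$ for all $h$ and $a$.*

*Proof.* Let $(u,\mu)$ attain $g_\tau$ in (5), and let $\tilde u(s)$ be $u(s)$ rounded down to $\mathcal U$. By the definition of the grid, $1+\tilde u\ge(1+u)(1-\frac1{2\tau})$. It follows that
$$(1-\eta)\tilde u\ge\Big(1-\eta-\frac1{2\tau}\Big)u-\frac1{2\tau}\ge\gamma u-\frac1{2\tau}.\tag{6}$$
Set $f^\star(s,\mu(s))=\ell(\tilde u(s))$, and $f^\star(s,a)=\ell(-1)$ for the other actions. Then $e^{-f^\star(s')}=1-\eta\tilde u(s')>0$.

Let $y=r-g\in[-1,1]$. We have $e^{-\eta y}\le1-\eta y+\eta^2$, and the right-hand side is at least $1-\eta$. Hence
$$e^{-\eta y-f^\star(s')}\le(1-\eta y+\eta^2)\big(1-\eta\tilde u(s')\big)\le1-\eta Y,\qquad Y=r+(1-\eta)\tilde u(s')-g-\eta.$$
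If $a=\mu(s)$, then (5) and (6) give
$$\mathbb E_{h,a}Y\ge u(s)+g_\tau-g-\tfrac1{2\tau}-\eta\ge\tilde u(s).$$
If $a\ne\mu(s)$, then $Y\ge-g-\eta\ge-1$, because $g\le1-1/\tau$. In both cases $1-\eta\,\mathbb E_{h,a}Y\le e^{-f^\star(s,a)}$, which is the claim. $\square$

**Lemma 3.** *Let $g$ and $f^\star$ be as in Lemma 2, and let $q$ be any table. If $x=(s,a)$ maximizes $f^\star-q$, then $\mathbb E_{h,a}[e^{-d(q)}]\le1$ for every $h$ with $\phi(h)=s$.*

*Proof.* Let $b=f^\star(x)-q(x)$. Then $f^\star\le q+b$ at every pair, so $f^\star(s')\le q(s')+b$ for every $s'$. Thus $d(q)\ge d(f^\star)$ on every transition from $x$. $\square$

## C Reaching a fixed target

In this section $0<g\le g_\tau-1/\tau$, and the routine starts at an arbitrary history.

All tables used by either routine have their entries within $1/5$ of each other. For BalQ this is part of Lemma 6. Hence $|d_t(q)|\le1$ at every step.

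**Lemma 4.** *With probability at least $1-\delta/T$, the shortfall of BalQ never exceeds $B$.*

*Proof.* **Lower bound on the total weight.** Using the current values of $w$, $\kappa$ and $G$, define
$$Z=\frac1{w(f^\star)}\sum_x\frac{\kappa(x\mid f^\star)}{\psi(G(x))}=\frac1{w(f^\star)}\sum_x\kappa(x\mid f^\star)\,\frac{3+e^{-G(x)}}4.$$
By (3), every $x$ with $\kappa(x\mid f^\star)>0$ maximizes $f^\star-q$. By Lemma 3, $e^{-G(x)}$ is a supermartingale during the epoch for each such $x$. So $Z$ is a supermartingale during the epoch.

At the start of an epoch, $Z=1/w(f^\star)$. Passing from the end of one epoch to the start of the next cannot increase $Z$, because Jensen's inequality gives
$$\frac1{\sum_x\kappa(x\mid f^\star)\psi(G(x))}\le\sum_x\frac{\kappa(x\mid f^\star)}{\psi(G(x))}.$$
Thus $Z$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-\delta/T$, the total weight satisfies
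$$W\ge w(f^\star)\ge\delta/T\qquad\text{at the start of every epoch.}\tag{7}$$

**Upper bound on the total weight.** Play is greedy, so $q(x_t)=q(s_t)$, and the temporal differences telescope. At any point of an epoch,
$$\sum_xG(x)\le\eta\sum_t(r_t-g)+\frac15,\tag{8}$$
where $t$ ranges over the steps of that epoch so far.

When the epoch ends, every $G(x)$ is at least $-2$, and one of them is at most $-1$. Let $W'$ be the total weight after the update. By (3), Lemma 7 and (8),
$$\frac{W'}W=\frac1M\sum_x\psi(G(x))\le1+\frac1{4M}\Big(\sum_xG(x)-\frac15\Big)\le\exp\Big(\frac\eta{4M}\sum_t(r_t-g)\Big).$$

**Conclusion.** The initial total weight is $|\mathcal F|$. Multiplying the last inequality over the completed epochs and using (7), their total shortfall is at most $(4M/\eta)\log(T|\mathcal F|/\delta)$.

In an unfinished epoch every $G(x)$ exceeds $-1$. By (8), its shortfall is at most $(M+1/5)/\eta$. The sum of the two bounds is at most $B$. $\square$

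**Lemma 5.** *With probability at least $1-\delta/T$, the shortfall of StepQ never exceeds $B$.*

*Proof.* Say that $x$ *fires* when $G(x)\le-\iota$. Call a firing *wrong* if $q(x)=f^\star(x)$ at that moment. Both tables take values in the set of levels, so $q\ge f^\star$ until the first wrong firing.

Fix $x$. When $q(x)$ first equals $f^\star(x)$, we have $G(x)=0$. From then until the first wrong firing of any pair, $x$ maximizes $f^\star-q$. By Lemma 3, $e^{-G(x)}$ is a supermartingale over that period. By Ville's inequality, the first wrong firing occurs at $x$ with probability at most $e^{-\iota}$. Hence no firing is wrong, except with probability $Me^{-\iota}=\delta/T$.

On this event each pair fires at most $J$ times, and $G(x)\ge-\iota-1$ always holds. Let $q_t$ be the table used at step $t$ of the run. For every $n$,
$$\sum_{t\le n}d_t(q_t)\ge-M(J+1)(\iota+1).$$
Since play is greedy, we also have
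$$\sum_{t\le n}d_t(q_t)=\eta\sum_{t\le n}(r_t-g)+\big[q_{n+1}(s_{n+1})-q_1(s_1)\big]+\sum_{t\le n}\big[q_t(s_{t+1})-q_{t+1}(s_{t+1})\big].$$
The first bracket is at most $0$, because $q_1$ is at the top level. The last sum is at most the total decrease of all entries, which is at most $M/5$. Therefore $\eta\sum_{t\le n}(g-r_t)\le M(J+2)(\iota+1)=\eta B$. $\square$

## D Proof of the regret bound

**Proof of Theorem 1.** Let $g^\circ=g_\tau-1/\tau$, which lies in $[-1,1)$. A run with $g\le0$ cannot fail. There are at most $T$ runs. Applying Lemma 4 or Lemma 5 conditionally on the start of each run, with probability at least $1-\delta$ every failed run has a target above $g^\circ$. We work on this event and consider the first $n\le T$ steps.

Let $\theta=U-g^\circ$. This quantity is non-increasing and stays in $(0,2]$. The *cost* of a run is the sum of $g^\circ-r_t$ over its steps. It suffices to show that the total cost is at most $40B\log(eT)$.

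**Step 1: Cost of one run.** A run of length $k$ costs $k(\sigma-\theta)$ plus its shortfall. We use $B\ge1$ and $\sigma\le1$, the latter being shown in Step 2.

- A failed run has $\theta>\sigma$ and shortfall at most $B+1$. It costs at most $2B$.
- A successful or unfinished run has $k\sigma\le5B$ and shortfall at most $B$. It costs at most $6B$.
- A successful run with $\theta\ge2\sigma$ costs at most $-4B+B=-3B$.

**Step 2: Matching failures with successes.** A run with $\sigma=1$ has $g\le0$ and cannot fail, so $\sigma\le1$ always.

The margin starts at $1$ and moves by factors of two. Before each move from $\sigma$ up to $2\sigma$, there is a distinct move from $2\sigma$ down to $\sigma$. We can therefore match each failure at margin $\sigma$ with its own earlier success at margin $2\sigma$.

A success at margin $2\sigma$ lasts at least $2/\sigma$ steps. Hence every margin below $1$ that is reached is at least $2/T$. The number of unmatched successes is $\log_2(1/\sigma)$ for the final margin $\sigma$, which is at most $\log_2T$.

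**Step 3: Cost of the matched pairs.** Consider a failure at margin $\sigma$, and let $\theta$ be the value at its start.

If $\theta\ge4\sigma$, the matched success started with a value of $\theta$ at least twice its own margin. The pair then costs at most $-3B+2B<0$.

If $\theta<4\sigma$, the failure replaces $\theta$ by $\theta-\sigma<\frac34\theta$. Every failure starts with $\theta>\sigma\ge2/T$, and initially $\theta\le2$. So this case occurs at most $1+\log T/\log(4/3)$ times, and each such pair costs at most $8B$.

**Step 4: Total.** Including the last, unfinished run, the total cost is at most
$$8B\Big(1+\frac{\log T}{\log(4/3)}\Big)+6B(1+\log_2T)\le40B\log(eT).$$
Finally, $\tau\le T$ gives $J\le C\tau\zeta$ and $\log|\mathcal F|\le CS\zeta$, which yields the two stated bounds. $\square$

**Proof of Corollary 1.** By Theorem 1 and Lemma 1, for all $n\le T$,
$$R^n(\lambda_\pi)\le\Big(\Delta_\tau+\frac{\tau_\pi+1}\tau\Big)n+40B\log(eT).\tag{9}$$
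We may replace $\Delta_\tau$ by $\bar\Delta_\pi$ in (9). If $\tau\ge\tau_\pi$, this follows from the definition of $\bar\Delta_\pi$. If $\tau<\tau_\pi$, the resulting bound exceeds $n$ and holds trivially.

(a) If $T<\zeta^2S^2AD$, the claimed bound exceeds $T$. Otherwise take $\tau=\zeta^{-1}\sqrt{DT/(S^2A)}$, which lies in $[1,T]$, and substitute it in (9).

(b) Play phases $k=1,2,\dots$. In phase $k$, run Algorithm 3 for $T_k=2^k$ steps with confidence $\delta/(2k^2)$. With probability at least $1-\delta$, inequality (9) holds in all phases. The phases that meet the first $T$ steps have $T_k\le2T$, and their logarithmic factors are at most $C\zeta$.

For BalQ take $\tau_k=\max\{1,\sqrt{T_k/(S^2A)}\}$. If $\tau_k=1$, the regret of the phase is at most $T_k\le S\sqrt{AT_k}$. Otherwise, by (9), its regret in excess of $\bar\Delta_\pi$ per step is at most $C(\tau_\pi+\zeta^2)S\sqrt{AT_k}$.

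For StepQ take $\tau_k=\max\{1,(T_k/(SA))^{1/3}\}$. The same two cases give $C(\tau_\pi+\zeta^3)(SA)^{1/3}T_k^{2/3}$. Summing the geometric series proves both bounds.

(c) Use the second inequality of Lemma 1 in place of the first. $\square$

## E Proof of the lower bound

Let $L=\lfloor S/(400\log S)\rfloor$. The assumptions give $L\ge2$, $D\ge2L$ and $A\ge32L$. Set
$$N=\Big\lceil\frac{2T}{DL}\Big\rceil,\qquad\varepsilon=\frac1{32}\sqrt{\frac{LA}N},\qquad\Delta=\frac{D\varepsilon}3.$$
Since $T\ge S^2AD^3$, we have $\Delta\le1/8$ and $\varepsilon\le1/4$. Let $C_1,\dots,C_L\subset E$ be the sets of Lemma 8, and let $C_{L+1}=\emptyset$.

**Step 1: The environments.** Write $[n]=\{1,\dots,n\}$ and number the actions $0,\dots,A-1$. The agent states are:

- *roots* $\rho_j$, for $j\in[L]$;
- *test states* $v_i$, for *sites* $i\in[2L]$;
- *holding states* $y^+_{i,e}$ and $y^-_{i,e}$, for $i\in[2L]$ and $e\in E$.

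There are $3L+4L|E|\le S$ of them. An observation consists of a Bernoulli reward and the next agent state.

An environment is specified by distinct sites $i_1,\dots,i_L$, actions $b_1,\dots,b_L$, and two infinite sequences $c_t\in\{0,\dots,15\}$ and $c'_t\in\mathcal A$. Site $i_k$ has *rank* $k$, and all other sites have rank $L+1$. For a site $i$ of rank $k$, put
$$z_{i,e}=-k\Delta+\Delta\,\mathbf 1\{e\notin C_k\}.$$

The interaction consists of cycles. Cycle $n$ belongs to *period* $j=\min(L,\lceil n/N\rceil)$, and $j'$ denotes the period of the next cycle. The sites of rank at least $j$ are *open* in period $j$, and there are more than $L$ of them. We call $(i_j,b_j)$ the *good pair* of the period. A cycle in period $j$ runs as follows, where $t$ is the current step.

1. At $\rho_j$, action $a$ leads to the test state of the $(\lfloor a/16\rfloor+1)$-th smallest open site, or of the largest open site if there are fewer. The mean reward is
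$$\tfrac12-\tfrac32\Delta-\Delta\,\mathbf 1\{a\not\equiv c_t \bmod 16\}.$$

2. At $v_i$, the mean reward is $\frac12$. The next state is $y^\pm_{i,e}$, with $e$ uniform on $C_j$. The sign is drawn independently and is $+$ with probability $\frac12+\varepsilon\mathbf 1\{(i,a)=(i_j,b_j)\}$.

3. At $y^\pm_{i,e}$, the process moves to $\rho_{j'}$ with probability $1/D$ and otherwise stays. The mean reward is
$$\frac12\pm\frac14+\frac{z_{i,e}+j'\Delta}D-\beta\,\mathbf 1\{a\ne c'_t\},\qquad\beta=\Delta+\frac{z_{i,e}+j\Delta}{D(1-1/A)}.$$

Every holding state reachable in period $j$ satisfies $-L\Delta\le z_{i,e}\le-j\Delta$. For rank $k>j$ this is immediate, and for $k=j$ it follows from $e\in C_j$. Since $D\ge2L$, we get $0\le\beta\le\Delta$. All mean rewards then lie in $[0,1]$.

**Step 2: Bias span and distortion.** We solve (1) with $\lambda_\star=\frac12$. At a history in period $j$, define
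$$Q^\infty(h,a)=\begin{cases}\pm D/4+z_{i,e}-\beta\,\mathbf 1\{a\ne c'_t\}&\text{at }y^\pm_{i,e},\\[2pt] \bar z_{i,j}+\frac32\Delta\,\mathbf 1\{(i,a)=(i_j,b_j)\}&\text{at }v_i,\\[2pt] \bar z_{i,j}-\frac32\Delta\,\mathbf 1\{i\ne i_j\}-\Delta\,\mathbf 1\{a\not\equiv c_t \bmod 16\}&\text{at }\rho_j,\text{ if }a\text{ leads to }v_i.\end{cases}$$
Here $\bar z_{i,j}$ is the average of $z_{i,e}$ over $e\in C_j$.

For open sites, $\bar z_{i,j}\le-j\Delta$, with equality for $i=i_j$. Every open site is reached by actions of all residues modulo 16. Hence $V^\infty$ equals $-j\Delta$ at $\rho_j$. It equals $\bar z_{i,j}+\frac32\Delta\mathbf 1\{i=i_j\}$ at $v_i$, and $\pm D/4+z_{i,e}$ at $y^\pm_{i,e}$.

Substituting these values verifies (1) at all three kinds of state. At the test states this uses $2\varepsilon\cdot D/4=\frac32\Delta$. The span of $V^\infty$ is at most $D/2+(L+3)\Delta\le D$.

At a root or a holding state, the Q-value of a given action varies by at most $\Delta$. Now consider $v_i$, where $i$ has rank $k$. This state is visited only in periods $j\le k$.

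- In periods $j<k$, Lemma 8 gives $Q^\infty(h,a)+k\Delta\in[\Delta/2,\Delta]$ for every action.
- In period $k$, this quantity is $\frac32\Delta$ for $a=b_k$ and $0$ for the other actions.

For each action these values differ by at most $\Delta$. Therefore $\Delta_\infty\le\Delta$.

**Step 3: Averaging over the parameters.** Draw the sequence of distinct sites uniformly. Draw all $b_j$, $c_t$ and $c'_t$ uniformly and independently.

The pair $(c_t,c'_t)$ is used only at step $t$, so we may average it out. The agent then sees Bernoulli rewards with means
$$\frac12-\frac{39}{16}\Delta\ \text{ at roots},\qquad\frac12\ \text{ at test states},\qquad\frac12\pm\frac14-\Delta+\frac\Delta A+\frac{(j'-j)\Delta}D\ \text{ at }y^\pm_{i,e}.$$
These means do not depend on the ranks. So the law of the interaction before period $j$ depends only on the good pairs of the earlier periods.

Among the first $T$ steps, let $n$ be the number of root visits, and let $n^\star$ be the number of test steps at which the current good pair is played. We add up the expected contributions to $\sum_t(\frac12-\Delta-r_t)$.

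- Each root step contributes $\frac{23}{16}\Delta$.
- Each test step contributes $-\Delta$, and there are at most $n$ of them.
- The terms $\pm\frac14$ that follow a test have expected sum at most $\frac32\Delta$ if the good pair was played, and $0$ otherwise.
- The terms $\Delta/A$ sum to at most $\Delta T/A$.
- Fewer than $L$ cycles have $j'\ne j$, so the terms $(j'-j)\Delta/D$ have expected sum at most $L\Delta$.

Hence
$$\mathbb ER^T(\lambda_\star)-\Delta T\ge\Delta\Big(\frac7{16}\mathbb En-\frac32\mathbb En^\star-\frac TA-L\Big).\tag{10}$$

**Step 4: The good pair is rarely played.** We use the change-of-measure argument of Auer et al. (2002). The holding times are independent of the parameters and do not depend on the actions, so we condition on all of them. The number $n_j\le N$ of test steps that belong to cycles $(j-1)N+1,\dots,jN$ and occur by step $T$ is then fixed.

Condition also on the earlier good pairs and on the interaction before period $j$. The good pair of period $j$ is uniform over $K\ge LA$ candidates. Let $N_p$ be the number of these $n_j$ tests that play the pair $p$. Let $\mathbb E_p$ denote the expectation when $p$ is good, and $\mathbb E_0$ the expectation when all signs in period $j$ are fair.

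The divergence from a fair coin to a coin with bias $\varepsilon$ is at most $4\varepsilon^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_pN_p\le\mathbb E_0N_p+n_j\sqrt{2\varepsilon^2\,\mathbb E_0N_p}.$$
Since $\sum_p\mathbb E_0N_p=n_j$, Jensen's inequality yields
$$\frac1K\sum_p\mathbb E_pN_p\le n_j\Big(\frac1{LA}+\varepsilon\sqrt{\frac{2N}{LA}}\Big)\le\frac{n_j}{16}.$$

It remains to count the tests after cycle $LN$. By a coupling, $n\le1+X$, where $X$ is binomial with parameters $T$ and $1/D$. As $LN\ge2T/D\ge1+\mathbb EX$, we have $\mathbb E(n-LN)_+\le\mathbb E|X-\mathbb EX|\le\sqrt{T/D}$. Altogether,
$$\mathbb En^\star\le\frac{\mathbb En}{16}+\sqrt{T/D}.\tag{11}$$

**Step 5: Conclusion.** The cycle lengths are independent and identically distributed with mean $D+2$. By Wald's identity, $\mathbb En\ge T/(D+2)\ge2T/(3D)$. Combining (10), (11) and $A\ge16D$,
$$\mathbb ER^T(\lambda_\star)-\Delta T\ge\Delta\Big(\frac T{6D}-\frac32\sqrt{\frac TD}-L\Big)\ge\frac{\Delta T}{12D}=\frac{\varepsilon T}{36}.$$
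The second inequality uses $T/D\ge S^2AD^2$.

Since $N\le3T/(DL)$, the last quantity is at least $L\sqrt{ADT}/2000$. Some fixed choice of the parameters does at least as badly as the average, and every choice has $\Delta_\infty\le\Delta$. $\square$

## F Technical lemmas

The first lemma is the duality behind capacity-constrained assignment (Aurenhammer et al., 1998).

**Lemma 6.** *For all positive weights $w$, a balanced pair $(q,\kappa)$ exists. Every balanced table satisfies $\max q-\min q\le1/5$.*

*Proof.* Maximize $\sum_{f,x}\nu(f,x)f(x)$ over all couplings $\nu$ of $w/W$ with the uniform law on $\mathcal X$. This linear program is feasible and bounded. Duality gives numbers $\alpha(f)$ and $q(x)$ with $\alpha(f)+q(x)\ge f(x)$, where equality holds on the support of an optimal $\nu$. Then $\kappa(x\mid f)=\nu(f,x)W/w(f)$ satisfies (3).

For the second claim, fix $x$ and $x'$. By (3), some $f$ has $\kappa(x\mid f)>0$, so $x$ maximizes $f-q$. Hence $q(x)-q(x')\le f(x)-f(x')\le1/5$. $\square$

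**Lemma 7.** *For $G\ge-2$, we have $\psi(G)\le1+\frac G4-\frac1{20}\mathbf 1\{G\le-1\}$.*

*Proof.* Let $z=e^{-G}-1$, which lies in $(-1,8)$. Then
$$\psi(G)=1+\frac G4-\frac{k(z)}4,\qquad k(z)=\frac z{1+z/4}-\log(1+z).$$
The derivative $k'(z)$ has the sign of $1+z-(1+z/4)^2=z(8-z)/16$. So $k$ decreases on $(-1,0]$ and increases on $[0,8]$. Since $k(0)=0$, we get $k\ge0$ on this range. If $G\le-1$, then
$$k(z)\ge k(e-1)=\frac{4(e-1)}{e+3}-1>\frac15.\qquad\square$$

**Lemma 8.** *For $L\ge2$ there are a set $E$ of size $8\lceil8\log L\rceil$ and nonempty subsets $C_1,\dots,C_L\subset E$ such that $|C_j\cap C_k|\le|C_j|/2$ for all $j\ne k$.*

*Proof.* Let $m=\lceil8\log L\rceil$ and $E=[m]\times[8]$. Let each $C_j$ be the graph of an independent, uniformly random map from $[m]$ to $[8]$. By Hoeffding's inequality, two such maps agree at more than $m/2$ points with probability at most $e^{-9m/32}\le L^{-9/4}$. A union bound over the fewer than $L^2$ pairs completes the proof. $\square$
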